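\documentclass[twocolumn,journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\skw}{skew}
\newenvironment{proofof}[1]{\par\smallskip\noindent{\em Proof of #1.} }{\hfill$\square$\par\smallskip}

\begin{document}

\title{A direct Lyapunov proof of robust trajectory tracking for VTOL UAVs with nested saturations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the stability theorem behind the attitude planning scheme of Invernizzi, Lovera and Zaccarian for VTOL UAVs. The theorem concerns a geometric attitude loop in cascade with a position loop closed by a stabilizing nested saturation feedback. For references with bounded acceleration and angular velocity, and for a force mismatch that vanishes with the attitude error, it asserts robust uniform asymptotic stability from every position error and from every attitude error whose energy is below the first undesired critical value. We prove it by constructing one strict Lyapunov function on this whole region. For nondecreasing Lipschitz saturations the construction is elementary and works for all positive gains and saturation levels. It uses no invariance principle, reduction theorem, input-to-state stability result or converse theorem. Non-monotone Lipschitz saturations with stabilizing gains are covered in a short appendix, by means of the classical converse Lyapunov theorem in the plane.
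\end{abstract}

\section{Introduction}
Most controllers for Vertical Take-Off and Landing Unmanned Aerial Vehicles (VTOL UAVs) are hierarchical: a position loop requests a force, and an attitude loop turns the airframe so that this force can be produced. Until the attitude has converged, the position loop is disturbed. Since the position feedback is bounded, the disturbance may temporarily overpower it, and this is the main obstacle in a non-local analysis.

Invernizzi, Lovera and Zaccarian \cite{ILZ} combine the attitude law of Bullo and Murray \cite{Bullo} with the nested saturation law of Naldi et al.\ \cite{Naldi} (see also \cite{Teel,IMS}). Their main result, \cite[Thm.~2]{ILZ}, states that the tracking error is robustly uniformly asymptotically stable, with an explicit estimate of the basin of attraction. Its proof draws on five external results. An invariance principle for differential inclusions \cite{Seuret} is used for the attitude loop, a reduction theorem \cite{Maggiore} for local stability of the cascade, and the small signal Input-to-State Stability (ISS) argument of \cite{Naldi} for attractivity. Uniformity and robustness are then obtained from \cite[Thms.~7.12 and 7.21]{Goebel}.

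Several works analyze related closed loops. Set-point stabilization is treated by cascade arguments in \cite{Roza} and by integral ISS in \cite{ILZiISS}. Composite Lyapunov functions are available for a linear position feedback under inequalities linking the gains of the two loops \cite{Lee}, and for an attitude law designed to compensate the coupling \cite{Leomanni}. The recent work \cite{Martins} uses Lyapunov estimates for a saturated linear position feedback and a hybrid attitude loop. These results concern other controllers or constant references.

We leave the controller of \cite{ILZ} unchanged and replace the five results above by a single strict Lyapunov function. It comes from three observations.
\begin{enumerate}
\item Adding one integral of the outer saturation to the energy of the position loop makes its derivative negative definite, for all positive gains, as soon as the saturation is nondecreasing.
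\item Dividing the attitude energy, corrected by a cross term, by its gap to the critical level gives a function that blows up at the boundary of the claimed region and whose decay does not degenerate there.
\item After a rescaling of the position function, the attitude decay absorbs the coupling term, however slowly that term vanishes with the attitude error.
\end{enumerate}
Stability, attractivity, uniformity and robustness then follow together from compactness and the scalar comparison lemma. If the saturation is not monotone, only the first step changes. In that case we keep the hypothesis of \cite{ILZ} that the gains are stabilizing, which is necessary, and use a planar converse Lyapunov theorem.

Each step has antecedents. For saturated \emph{linear} feedback, Lyapunov functions made of a quadratic term and integrals of the saturation appear in \cite{Tyan} and in \cite[proof of Thm.~1]{Martins}; the latter is the closest to our position function. The cross term is classical \cite{Koditschek,Bullo}, and denominators like ours are used in \cite{TeelPraly}. The rescaling is the change of supply functions of Sontag and Teel \cite{Sontag}, applied to an estimate of the strong integral ISS type \cite{Chaillet}. That strict Lyapunov functions yield robustness is well known \cite{Clarke}. Our contribution is the position function for nested saturations and the resulting direct proof on the entire region.

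Section~\ref{sec:model} recalls the closed loop and Section~\ref{sec:problem} lists the assumptions and defines the stability property. Section~\ref{sec:main} states one estimate for each loop and derives the theorem from them. The two estimates are proved in Section~\ref{sec:proofs}, and non-monotone saturations are handled in the Appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb{B}$ for the closed unit ball, $\overline{\mathrm{co}}$ for the closed convex hull, and $s_+:=\max\{s,0\}$. For $u\in\R^3$, $\hat u$ is the matrix of $y\mapsto u\times y$, and $(\cdot)^\vee$ inverts $u\mapsto\hat u$. With $\skw(A):=\frac12(A-A^T)$, one has
\begin{equation}\label{eq:trace}
\tr(A\hat u)=-2u^T\skw(A)^\vee,\qquad R\hat uR^T=\widehat{Ru}
\end{equation}
for $R\in\SO$. We set $\Psi^2(R):=\frac14\tr(I_3-R)=\frac18\|R-I_3\|_F^2$ and $\Psi_K(R):=\frac12\tr(K(I_3-R))$. A \emph{proper indicator} of a compact set $\mathcal A$ on a set $\mathcal U\supset\mathcal A$ is a continuous function $\mathcal U\to\R_{\ge0}$ that vanishes exactly on $\mathcal A$ and has compact sublevel sets. The letters $c,C$ denote positive constants that may change from line to line and depend on neither the state nor the time. Numbered items of \cite{ILZ} refer to its arXiv version.

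\section{Dynamical model and control law}\label{sec:model}
The vehicle is a rigid body with mass $m>0$ and inertia $J=J^T>0$, driven by a force $f_c$ and a torque $\tau_c$:
\begin{align*}
\dot x&=v, & m\dot v&=-mge_3+Rf_c,\\
\dot R&=R\hat\omega, & J\dot\omega&=-\hat\omega J\omega+\tau_c .
\end{align*}
Given a position reference $x_d$ with $v_d=\dot x_d$ and an attitude reference $(R_p,\omega_p)$, the errors are $e_x:=x-x_d$, $e_v:=v-v_d$, $R_e:=RR_p^T$ and $e_\omega:=\omega-\omega_p$. The control law of \cite{ILZ} is
\begin{align*}
f_c&:=R_p^T\Phi(R_e,e_\omega,t)f_d,\\
f_d&:=\beta(e_x,e_v)+m(\dot v_d+ge_3),\\
\tau_c&:=-R_p^Te_R-K_\omega e_\omega+J\dot\omega_p+\hat\omega_pJ\omega,
\end{align*}
where $\Phi$ is a matrix-valued design function, $e_R:=\skw(K_RR_e)^\vee$, and\footnote{The leading minus sign, without which $\beta$ is not a stabilizer, is not printed in \cite[eq.~(19)]{ILZ}.}
\begin{equation}\label{eq:beta}
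\beta(e_x,e_v):=-\lambda_2\sat\Big(\tfrac{k_2}{\lambda_2}\Big(e_v+\lambda_1\sat\big(\tfrac{k_1}{\lambda_1}e_x\big)\Big)\Big),
\end{equation}
with $\sat$ acting componentwise. Let $\Delta R:=R_e\Phi-I_3$ and $d:=\Delta R\,f_d/m$. Substitution gives the closed loop
\begin{align}
\dot e_x&=e_v,\qquad \dot e_v=\tfrac1m\beta(e_x,e_v)+d,\label{eq:pos}\\
\dot R_e&=R_eR_p\hat e_\omega R_p^T,\qquad \dot R_p=R_p\hat\omega_p,\label{eq:kin}\\
J\dot e_\omega&=-R_p^Te_R-K_\omega e_\omega-\hat e_\omega J(e_\omega+\omega_p).\label{eq:att}
\end{align}
The matrix $K_\omega$ is any positive definite matrix, and $K_R$ is any symmetric matrix such that
\[
\ell_R:=\lambda_{\min}\big(\tr(K_R)I_3-K_R\big)>0 .
\]
The size of the attitude error (called $V_a$ in \cite{ILZ}), its energy and the region of interest are
\begin{align*}
r&:=\sqrt{\|e_\omega\|^2+\Psi^2(R_e)},\\
V_R&:=\tfrac12e_\omega^TJe_\omega+\Psi_{K_R}(R_e),\\
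S_a&:=\{(R_e,e_\omega)\in\SO\times\R^3:\ V_R<\ell_R\}.
\end{align*}

\section{Stability problem: assumptions and perturbations}\label{sec:problem}

\begin{assumption}\label{as:ref}
\emph{Bounded reference and vanishing mismatch.} There are constants $\omega_M$, $f_M^{ss}$ and a class-$\mathcal K$ function $\gamma$ such that, at all times and for all attitude errors,
\[
\|\omega_p\|\le\omega_M,\quad m\|\dot v_d+ge_3\|\le f_M^{ss},\quad \|\Delta R\|\le\gamma(r).
\]
\end{assumption}

For $(R_p,\omega_p)=(R_d,\omega_d)$, the choice made in \cite[Thm.~2]{ILZ}, these bounds are contained in \cite[Assumption~1 and Property~2]{ILZ}.

\begin{assumption}\label{as:sat}
\emph{Position stabilizer.} The constants $k_1,k_2,\lambda_1,\lambda_2$ are positive. The function $\sat:\R\to[-1,1]$ is globally Lipschitz, with $s\sat(s)>0$ for $s\ne0$ and $\inf_{|s|\ge1}|\sat(s)|>0$. Moreover, at least one of the following holds:
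\begin{enumerate}
\item[(a)] $\sat$ is nondecreasing;
\item[(b)] the gains are stabilizing, \emph{i.e.}, the origin of \eqref{eq:pos} with $d=0$ is globally asymptotically stable.
\end{enumerate}
\end{assumption}

Item (b) is required of $\beta$ in \cite[Sec.~IV-A]{ILZ}. It is necessary for the theorem, because $d=0$ along solutions with zero attitude error. In case (a), which includes the standard saturation, its monotone smoothings and $\tanh$, item (b) will be a consequence of the proof.

To define robustness, regard $\xi:=(R_e,e_\omega,e_x,e_v,R_p)$ as a point of $\mathcal M:=\SO\times\R^9\times\SO\subset\R^{27}$, and let
\[
\mathcal A:=\{(I_3,0,0,0)\}\times\SO,\quad
\mathcal O:=S_a\times\R^6\times\SO .
\]
Since $\|f_d\|\le f_M:=\sqrt3\lambda_2+f_M^{ss}$, every closed-loop solution satisfies $\dot\xi\in F(\xi)$, where $F(\xi)$ is the set of velocities given by \eqref{eq:pos}--\eqref{eq:att} as $\omega_p$ and $d$ range over
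\begin{equation}\label{eq:inputs}
\|\omega_p\|\le\omega_M,\qquad \|d\|\le f_M\gamma(r)/m .
\end{equation}
The map $F$ is locally bounded, has a closed graph, and takes values tangent to $\mathcal M$. Following \cite{Goebel}, perturbations of size $s\ge0$, both in the state and in the dynamics, are described by
\[
F_s(\xi):=\overline{\mathrm{co}}\,F\big((\xi+s\mathbb B)\cap\mathcal M\big)+s\mathbb B ,\qquad \xi\in\R^{27}.
\]
This set grows with $s$, and it is empty when $\xi$ is farther than $s$ from $\mathcal M$.

\begin{definition}\label{def:robust}
The point $(R_e,e_\omega,e_x,e_v)=(I_3,0,0,0)$ is \emph{robustly uniformly asymptotically stable with basin of attraction containing $S_a\times\R^6$} if there are an open set $\mathcal U\subset\R^{27}$ containing $\mathcal O$, a proper indicator $\Upsilon$ of $\mathcal A$ on $\mathcal U$, a continuous $\rho:\R^{27}\to\R_{\ge0}$ that is positive on $\mathcal U\setminus\mathcal A$, and a class-$\mathcal{KL}$ function $\varphi$ such that every solution of $\dot\xi\in F_{\rho(\xi)}(\xi)$ with $\xi(t_0)\in\mathcal U$ stays in $\mathcal U$ and satisfies
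\begin{equation}\label{eq:KL}
\Upsilon(\xi(t))\le\varphi\big(\Upsilon(\xi(t_0)),t-t_0\big)
\end{equation}
for all $t\ge t_0$ in its domain.
\end{definition}

This is the robust $\mathcal{KL}$ stability of \cite[Ch.~7]{Goebel}, the notion invoked in \cite{ILZ}. In particular, closed-loop solutions starting in $S_a\times\R^6$ remain in compact sets, and the zero error is stable and attractive uniformly in $t_0$ and over compact sets of initial errors.

\begin{remark}
The inclusion in \cite[eqs.~(43), (45)]{ILZ} discards the kinematics of $R_p$ and lets this matrix range over $\overline{\mathrm{co}}\,\SO$. That set contains $0$, the average of the four diagonal rotations, so every $(R_e,0)$ is a rest point of that inclusion, which is therefore not asymptotically stable. This does not affect the statement of \cite[Thm.~2]{ILZ}, which is about the closed loop itself, but it is the reason why we keep $R_p$ in the state.
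\end{remark}

\section{A strict Lyapunov function for the error dynamics}\label{sec:main}

\subsection{Position error dynamics}
The three axes in \eqref{eq:pos} have the same form. From now on $x,v\in\R$ denote one component of $e_x,e_v$, and $w$ the corresponding component of $d$:
\begin{equation}\label{eq:scalar}
\dot x=v,\qquad \dot v=-a(z)+w,\qquad z:=v+b(x),
\end{equation}
where $a(z):=\frac{\lambda_2}{m}\sat(\frac{k_2}{\lambda_2}z)$ and $b(x):=\lambda_1\sat(\frac{k_1}{\lambda_1}x)$. Both functions are bounded, have the sign of their argument, and are bounded away from zero outside any neighborhood of zero. Let $L_b$ be a Lipschitz constant of $b$.

To allow saturations with corners, we differentiate by the chain rule with $b'$ standing for an arbitrary number in $[-L_b,L_b]$, and we prove each inequality for all such numbers. This suffices because, along any absolutely continuous curve, $\frac{d}{dt}b(x)=b'\dot x$ almost everywhere for some $b'$ in that interval.

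\begin{prop}\label{prop:pos}
Under Assumption~\ref{as:sat} there are a positive definite, radially unbounded function $V(x,v)$, which is a $C^1$ function of $(x,v,b(x))$, a constant $C_p$, and a continuous nondecreasing function $\alpha:\R_{\ge0}\to\R_{\ge0}$ vanishing exactly at $0$, such that $1+|v|\le C_p(1+V)$ and, along \eqref{eq:scalar},
\begin{equation}\label{eq:Vdot}
\dot V\le(1+|v|)\big(C_p|w|-2\alpha(V)\big)\qquad\forall w\in\R .
\end{equation}
In case (a) one can take
\begin{equation}\label{eq:V}
V=L\Big(\frac{v^2}{2}+\int_0^x\! a(b(s))\,ds\Big)+\int_{b(x)}^{z}\!a(s)\,ds+H(v),
\end{equation}
with $L:=L_b+1$ and $H(v):=\frac12(|v|-2\lambda_1)_+^2$.
\end{prop}

The bracket in \eqref{eq:V} is the mechanical energy. The next term makes the decrease strict, and $H$ provides a decrease proportional to $|v|$ at high speed.

\subsection{Attitude error dynamics}

\begin{prop}\label{prop:att}
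There are $\varepsilon,c_a>0$ such that, on $S_a\times\SO$, the function
\begin{equation}\label{eq:W}
W:=\frac{V_R+\varepsilon\,e_R^TR_pJe_\omega}{\ell_R-V_R}
\end{equation}
satisfies, along \eqref{eq:kin}--\eqref{eq:att} and for all $\|\omega_p\|\le\omega_M$,
\begin{equation}\label{eq:Wdot}
W\ge\frac{V_R}{2(\ell_R-V_R)},\qquad \dot W\le-c_ar^2 .
\end{equation}
\end{prop}

Both propositions are proved in Section~\ref{sec:proofs}. We first show how they give the theorem.

\subsection{Complete dynamics}

\begin{theorem}[{\cite[Thm.~2]{ILZ}}]\label{thm:main}
Let Assumptions~\ref{as:ref} and~\ref{as:sat} hold. For every symmetric $K_R$ with $\tr(K_R)I_3-K_R>0$ and every positive definite $K_\omega$, the point $(R_e,e_\omega,e_x,e_v)=(I_3,0,0,0)$ is robustly uniformly asymptotically stable for \eqref{eq:pos}--\eqref{eq:att}, with basin of attraction containing $S_a\times\R^6$.
\end{theorem}

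\begin{proofof}{Theorem~\ref{thm:main}}
\emph{Step 1: the Lyapunov function.} Define the class-$\mathcal K_\infty$ function $\Gamma(s):=s+C_pf_M\gamma(s)/m$, so that $C_p\|d\|\le\Gamma(r)$ by \eqref{eq:inputs}. Let $\Gamma_M$ be an upper bound for $\Gamma(r)$ on the bounded set $S_a$. With $h:=\Gamma^{-1}\circ\alpha$ and $V_i:=V(e_{x_i},e_{v_i})$, set
\begin{equation}\label{eq:U}
U:=W+\eta\sum_{i=1}^3\int_0^{V_i}\frac{h(s)^2}{1+s}\,ds,\qquad \eta:=\frac{c_a}{6C_p\Gamma_M}.
\end{equation}
Since $h$ is nondecreasing and positive on $(0,\infty)$, the integral is positive for $V_i>0$ and diverges as $V_i\to\infty$. Together with the first inequality in \eqref{eq:Wdot}, this shows that $U$ is a proper indicator of $\mathcal A$ on $\mathcal O$.

Let $p_i:=(1+|e_{v_i}|)h(V_i)^2/(1+V_i)\le C_ph(V_i)^2$. By \eqref{eq:Vdot}, the derivative of the $i$-th integral is at most
\[
p_i\big(\Gamma(r)-\alpha(V_i)\big)-p_i\alpha(V_i).
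\]
If $r\le h(V_i)$, the first term is nonpositive. If $r>h(V_i)$, then $p_i\le C_pr^2$ and the first term is at most $C_p\Gamma_Mr^2$. Summing and using \eqref{eq:Wdot}, we obtain, for every velocity in $F(\xi)$,
\begin{equation}\label{eq:Udot}
\dot U\le-\frac{c_a}{2}r^2-\eta\sum_{i=1}^3p_i\alpha(V_i)<0\quad\text{on }\mathcal O\setminus\mathcal A .
\end{equation}

\emph{Step 2: strict decrease survives perturbations.} Perturbed solutions may leave $\mathcal M$, so we extend $U$. If the distance $\delta$ from $\xi$ to $\mathcal M$ is less than $1$, the two matrix components of $\xi$ have positive determinant. The nearest point $\Pi(\xi)\in\mathcal M$ is obtained by replacing them with their orthogonal polar factors, and is smooth in $\xi$. Hence
\[
\Upsilon:=U\circ\Pi+\frac{\delta^2}{1-\delta^2}
\]
is a proper indicator of $\mathcal A$ on the open set $\mathcal U:=\{\xi:\delta<1,\ \Pi(\xi)\in\mathcal O\}$. It equals $U$ on $\mathcal U\cap\mathcal M=\mathcal O$.

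For each $j\in\mathbb Z$ the shell $\Sigma_j:=\{2^j\le\Upsilon\le2^{j+1}\}$ is compact, and there is $s_j>0$ such that
\begin{equation}\label{eq:shell}
\langle\nabla\Upsilon(\xi),f\rangle\le-s_j\qquad\forall\xi\in\Sigma_j,\ f\in F_{s_j}(\xi).
\end{equation}
Indeed, suppose that every value $s_j=1/n$ fails. As linear inequalities pass to closed convex hulls, there are $\xi_n\in\Sigma_j$, $\zeta_n\in\mathcal M$ and $f_n\in F(\zeta_n)$ with $\|\xi_n-\zeta_n\|\le1/n$ and
\[
\langle\nabla\Upsilon(\xi_n),f_n\rangle>-\big(1+\|\nabla\Upsilon(\xi_n)\|\big)/n .
\]
Pass to a subsequence along which $\xi_n$, $f_n$ and the three slopes $b'$ converge. In the limit we get $\xi\in\mathcal O\setminus\mathcal A$ and $f\in F(\xi)$ with $\langle\nabla\Upsilon(\xi),f\rangle\ge0$. Since $f$ is tangent to $\mathcal M$, this contradicts \eqref{eq:Udot}.

Let $\mu$ interpolate linearly the values $\mu(2^j):=\min\{s_{j-1},s_j,2^{-|j|}\}$, with $\mu(0):=0$. Then $\mu$ is Lipschitz, is positive on $(0,\infty)$, tends to zero at infinity, and is at most $s_j$ on $[2^j,2^{j+1}]$. Thus $\rho:=\mu\circ\Upsilon$, extended by zero outside $\mathcal U$, is continuous and positive on $\mathcal U\setminus\mathcal A$. By \eqref{eq:shell}, a solution of $\dot\xi\in F_{\rho(\xi)}(\xi)$ satisfies
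\[
\dot\Upsilon\le-\mu(\Upsilon)
\]
almost everywhere while in $\mathcal U$ (where $\Upsilon=0$ the function is at a minimum, so its derivative vanishes). The solution therefore cannot leave its initial compact sublevel set. The comparison lemma gives \eqref{eq:KL}, with $\varphi$ the flow of $\dot s=-\mu(s)$, which is of class $\mathcal{KL}$.
\end{proofof}

\begin{remark}
The signal $\omega_p$ enters the proof only through its bound. No bound on $\dot\omega_p$ is needed, and $(R_p,\omega_p)$ may be the output of any attitude planner with $\dot R_p=R_p\hat\omega_p$ and $\|\omega_p\|\le\omega_M$. The attitude result \cite[Thm.~1]{ILZ} is not used; it follows from Proposition~\ref{prop:att}.
\end{remark}

\section{Proof of the subsystem estimates}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:pos}}\label{sec:proofpos}
We treat case (a) here and case (b) in the Appendix. Write $b$ for $b(x)$. In both cases, if $|v|\ge2\lambda_1$ then $z$ has the sign of $v$ and $|z|\ge\lambda_1$, so $|a(z)|\ge a_1$ for some constant $a_1>0$. Consequently, for all $(x,v)$,
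\begin{equation}\label{eq:H}
H'(v)\,a(z)\ge a_1(|v|-2\lambda_1)_+ .
\end{equation}

\subsubsection*{Positivity} We have $\int_0^za(s)\,ds\ge0$ and
\[
\int_0^{b(x)}\!a(s)\,ds=\int_0^x\!a(b(s))b'(s)\,ds\le L_b\int_0^x\!a(b(s))\,ds .
\]
Hence $V\ge\frac12v^2+\int_0^xa(b(s))\,ds$. So $V$ is positive definite and radially unbounded, and $1+|v|\le C(1+V)$.

\subsubsection*{Derivative} From \eqref{eq:V},
\begin{align*}
\partial_xV&=La(b)+b'\,[a(z)-a(b)],\\
\partial_vV&=Lv+a(z)+H'(v),
\end{align*}
so that $|\partial_vV|\le C(1+|v|)$ and
\begin{align*}
\dot V={}&-a(z)^2-(L-b')\,v\,[a(z)-a(b)]\\
&-H'(v)a(z)+w\,\partial_vV .
\end{align*}
Since $v=z-b$ and $a$ is nondecreasing, $v[a(z)-a(b)]\ge0$. Also $L-b'\ge1$. Therefore
\begin{equation}\label{eq:diss}
\dot V\le-D+C(1+|v|)|w|,
\end{equation}
where $D$ is the sum of three continuous nonnegative terms,
\[
D:=a(z)^2+v\,[a(z)-a(b)]+H'(v)a(z).
\]

\subsubsection*{Lower bound for $D$} View $D$ as a function of $(b,v)$. If $D=0$, the first term gives $z=0$. The second term then equals $b\,a(b)$, so $b=v=0$. For $|v|\ge2\lambda_1$, \eqref{eq:H} gives $D\ge a_1^2+a_1(|v|-2\lambda_1)$. For $|v|\le2\lambda_1$ and $|x|\ge1$, the pair $(b,v)$ stays in a compact set that excludes the origin, so $D\ge c$. Thus, as a function of $(x,v)$,
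\begin{equation}\label{eq:D}
\begin{gathered}
D\text{ is continuous and positive definite, and}\\
D\ge c(1+|v|)\text{ outside a compact set.}
\end{gathered}
\end{equation}

\subsubsection*{Choice of $\alpha$} By \eqref{eq:D}, the nondecreasing function
\[
\alpha_0(s):=\inf\{D/(1+|v|):\ V(x,v)\ge s\}
\]
is positive for $s>0$. Let $\alpha(s):=\frac12\int_0^{\min\{s,1\}}\alpha_0(u)\,du$. Then $2\alpha(V)\le\alpha_0(V)\le D/(1+|v|)$, and \eqref{eq:diss} yields \eqref{eq:Vdot}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:att}}

\subsubsection*{Gradient of the potential} Write $R_e=\exp(\theta\hat n)$ with $\|n\|=1$, and let $\ell_n:=n^T(\tr(K_R)I_3-K_R)n\ge\ell_R$. Rodrigues' formula gives
\[
\Psi^2(R_e)=\sin^2\tfrac\theta2,\qquad \Psi_{K_R}(R_e)=\ell_n\sin^2\tfrac\theta2 ,
\]
so $\Psi_{K_R}\ge\ell_R\Psi^2$ and $V_R\ge cr^2$. By \eqref{eq:trace}, the derivative of $\Psi_{K_R}$ in the direction $R_e\hat u$ is $e_R^Tu$. The choice $u=n$ corresponds to differentiation in $\theta$, so $e_R^Tn=\ell_n\sin\frac\theta2\cos\frac\theta2$. Squaring,
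\begin{equation}\label{eq:grad}
\|e_R\|^2\ge\Psi_{K_R}(\ell_n-\Psi_{K_R})\ge\Psi_{K_R}(\ell_R-V_R).
\end{equation}
Moreover, $e_R=\skw(K_R(R_e-I_3))^\vee$ because $K_R$ is symmetric, so $\|e_R\|\le Cr$.

\subsubsection*{Numerator} By \eqref{eq:trace} and \eqref{eq:kin}, $\dot\Psi_{K_R}=e_R^TR_pe_\omega$. With \eqref{eq:att} and $e_\omega^T\hat e_\omega=0$, this gives
\[
\dot V_R=-e_\omega^TK_\omega e_\omega\le-c\|e_\omega\|^2 .
\]
The cross term $X:=e_R^TR_pJe_\omega$ satisfies $|X|\le CV_R$ and
\begin{align*}
\dot X={}&-\|e_R\|^2+\dot e_R^TR_pJe_\omega\\
&+e_R^TR_p\big(\hat\omega_pJe_\omega-K_\omega e_\omega-\hat e_\omega J(e_\omega+\omega_p)\big).
\end{align*}
Here $\|\dot e_R\|\le C\|e_\omega\|$ by \eqref{eq:kin}, $\|\omega_p\|\le\omega_M$, and $e_\omega$ is bounded on $S_a$. Hence
\begin{align*}
\dot X&\le-\|e_R\|^2+C\|e_\omega\|^2+C\|e_R\|\|e_\omega\|\\
&\le-\tfrac12\|e_R\|^2+C\|e_\omega\|^2 .
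\end{align*}
Fixing $\varepsilon>0$ small enough, $N:=V_R+\varepsilon X$ satisfies, on all of $S_a\times\SO$,
\[
N\ge\tfrac12V_R,\qquad \dot N\le-c\big(\|e_R\|^2+\|e_\omega\|^2\big).
\]

\subsubsection*{Quotient} The bound $N\ge\frac12V_R$ is the first claim in \eqref{eq:Wdot}. For the second, $N\dot V_R\le0$ and \eqref{eq:grad} give
\begin{align*}
\dot W&=\frac{\dot N}{\ell_R-V_R}+\frac{N\dot V_R}{(\ell_R-V_R)^2}
\le-c\,\frac{\|e_R\|^2+\|e_\omega\|^2}{\ell_R-V_R}\\
&\le-c\Big(\Psi_{K_R}+\frac{\|e_\omega\|^2}{\ell_R}\Big)\le-c_ar^2
\end{align*}
for some $c_a>0$. \hfill$\square$

\section{Conclusions}
The robust tracking theorem of \cite{ILZ} has been derived from the single function \eqref{eq:U}, which is proper and strictly decreasing on the whole region $S_a\times\R^6$ away from the zero error. No relation between the attitude gains and the position gains is required, and the force mismatch may vanish at any class-$\mathcal K$ rate. For nondecreasing Lipschitz saturations the argument is elementary and shows in addition that every positive choice of the position gains and saturation levels is admissible.

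\appendix[Proof of Proposition~\ref{prop:pos} in case (b)]
This appendix is needed only when $\sat$ is not monotone. We use the classical converse theorem \cite[Thm.~4.17]{Khalil}: if the origin of a locally Lipschitz autonomous differential equation is globally asymptotically stable, there is a smooth, positive definite, radially unbounded function whose derivative along the equation is negative away from the origin. Let $V_0$ be such a function for \eqref{eq:scalar} with $w=0$. It remains to correct $V_0$ at infinity. Time derivatives below are taken with $w=0$.

Choose $\kappa,a_0>0$ such that $|b(x)|\ge2\kappa$ for $|x|\ge1$ and $|a(z)|\ge a_0$ for $|z|\ge\kappa$. Set
\[
y_\pm:=\pm x+\frac{(\kappa\pm v)_+^2}{2a_0},\qquad
y_0:=1+\frac{(2\kappa+\lambda_1)^2}{2a_0}.
\]
If $y_+\ge y_0$, then $x\ge1$ or $v\ge\kappa+\lambda_1$. Either way, $v>-\kappa$ implies $z\ge\kappa$, and so
\[
\dot y_+=v-(\kappa+v)_+\frac{a(z)}{a_0}\le v-(\kappa+v)_+\le-\kappa .
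\]
In the same way, $\dot y_-\le-\kappa$ when $y_-\ge y_0$. The function $\max\{y_+,y_-\}$ is at least $|x|$ and at least $v^2/(4a_0)$, so $\mathcal C:=\{\max\{y_+,y_-\}\le y_0+1\}$ is a compact neighborhood of the origin.

Take smooth nondecreasing functions $\chi,\phi$ such that $\chi=0$ on $(-\infty,y_0]$, $\chi'=1$ on $[y_0+1,\infty)$, $\phi(s)=s$ for $s\le\max_{\mathcal C}V_0$, and $\phi$ is eventually constant. Then
\[
V:=\phi(V_0)+\chi(y_+)+\chi(y_-)+H(v)
\]
is $C^1$, positive definite and radially unbounded. It satisfies $|\partial_vV|\le C(1+|v|)$, and $V\ge H$ gives $1+|v|\le C(1+V)$. Each of its four terms has a nonpositive derivative, and the first has a negative derivative on $\mathcal C\setminus\{0\}$. Outside $\mathcal C$, the bounds on $\dot y_\pm$ and \eqref{eq:H} give $\dot V\le-\kappa-a_1(|v|-2\lambda_1)_+$. Thus $D:=-\dot V|_{w=0}$ satisfies \eqref{eq:diss} and \eqref{eq:D}, and $\alpha$ is chosen as in Section~\ref{sec:proofpos}. \hfill$\square$

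\end{document}
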